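# Observational Learning with Uncertain Tastes and Continuous Actions: From the First-Best Rate to Certain Failure

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi showed that uncertainty about the distribution of preferences does not prevent observational learning when preferences are close, and leaves a positive chance of learning even at maximal bias. We ask how far these conclusions can be pushed when actions are continuous. The first improves as far as possible. Suppose there are finitely many types with sufficiently close preferences, the prior over type distributions has full support, and private log-likelihood ratios have positive densities of bounded variation. Then society learns at the same exponential rate as if all signals were public, a rate that is lost when the type distribution is revealed. The required closeness is of optimal order for weak Gaussian signals. The second conclusion does not extend to Gaussian tastes. Let private log-likelihood ratios be Gaussian with variance $\sigma^2$, and let tastes be Gaussian with variance $v$ and a Gaussian prior on their mean. However small the positive prior variance, learning is first-best if $v<4\sigma^2$, complete but subexponential if $4\sigma^2\le v\le 9\sigma^2/2$, and has probability zero if $v>9\sigma^2/2$.**

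## I. Introduction

An action reflects both what a person knows and what she wants, and an observer has to separate the two. One would expect this to become harder when the observer does not even know how preferences are distributed in the population.

The standard setting for this question is the sequential model of Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2]. Smith and Sørensen [3] showed that unbounded signals yield learning under common preferences, while heterogeneous preferences can confound it. Rich action spaces (Lee [4]) and rich private values (Goeree, Palfrey, and Rogers [5]) also yield learning. In these papers the distribution of preferences is known.

Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi [6] dropped this assumption, in a model with two actions, two types, and two possible type distributions. Their Proposition 1 states that learning is complete when preferences are close. Their Proposition 2 states that it can fail when preferences are far apart, because different combinations of state and population generate the same actions. Their Corollary 3 states that learning retains positive probability even at maximal bias. A footnote adds that the results carry over to more general action spaces.

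In this paper, we let agents choose from an interval, allow richer priors, and examine the limits of these three conclusions.

We first show that for finitely many types with close preferences, regular signals, and any full-support prior, uncertainty is *beneficial*. Tastes asymptotically cancel out of the actions, and the social log-odds grow as fast as if every signal were observed. No faster rate is possible. When this rate is finite, a heterogeneous society that knows its own composition is strictly slower. The closeness condition is explicit and depends neither on the prior nor on the number of types. A lower bound shows that it is optimal up to a constant factor for weak Gaussian signals.

The cancellation arises because an agent's own type is evidence about the population. Suppose the state is 1. The hypothesis that the state is 0 must attribute the high actions to a population that likes high actions. An agent who likes high actions therefore counts herself as evidence for state 0, and lowers her action. This correction grows until it offsets her bias. At that point actions say nothing more about tastes, and the correction stops growing.

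We then solve a fully Gaussian example, with taste variance $v$ and signal log-likelihood variance $\sigma^2$. For $v<4\sigma^2$, arbitrarily small uncertainty about the mean taste multiplies the learning rate by $1+v/\sigma^2$, a factor that approaches five. At $v=4\sigma^2$ the identification problem of [6] appears, and the rate drops to zero. The state is nevertheless learned up to a second threshold, $v=9\sigma^2/2$. Beyond it, learning fails on almost every sample path.

Work on the speed of learning has mostly concerned a single type and binary actions. There the social log-odds grow sublinearly [7], and the expected number of mistakes is often infinite [8]. For regular signal tails, disclosure policies cannot make that number finite [9], although misspecified beliefs can [10]. Our agents are correctly specified. Related fragility results concern uncertain signal distributions [11], misperceived type distributions [12], and payoff shocks [13].

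Several ingredients have precedents. That one's own taste is a rational signal of others' tastes goes back to Dawes [14], and Gagnon-Bartsch [15] studies taste-dependent beliefs in social learning. A quadratic like the one behind our first threshold appears in the static market of Ganguli and Yang [16], where endowments are informative about supply. Our second threshold corresponds to a feedback coefficient of $1/2$, a familiar boundary in least-squares learning [17]. Comparing false hypotheses by how well they predict is the method of Berk [18] and of Frick, Iijima, and Ishii [19]. To our knowledge, the cancellation of tastes, the resulting first-best rate, and the two-threshold classification are new.

Section II describes the model. Section III proves the first-best result and the lower bound, and solves the Gaussian example. Section IV gives a zero–one law for ex post learning, and Section V concludes.

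## II. The Model

### A. Agents and Observations

The state $\theta\in\{0,1\}$ takes each value with probability $1/2$. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation given $\theta=j$. A type distribution $\mu$, called the *population*, is drawn from a common prior $\mathbb H$ independently of $\theta$. Given $(\theta,\mu)$, the types $t_n$ have law $\mu$, the signals $s_n$ have law $\mathbb F_\theta$, and all are independent.

Agent $n$ observes $t_n$, $s_n$, and the history $x^{n-1}=(x_1,\dots,x_{n-1})$. She chooses $x_n\in[0,1]$. Type $t$ has a bias $h_t\in(0,1)$ and payoff

$$u_t(x,\theta)=-2(1-h_t)\,\theta\,(1-x)^2-2h_t\,(1-\theta)\,x^2 .$$

For $x\in\{0,1\}$ this is the payoff in [6], up to a term that does not depend on $x$. With $\operatorname{logit}p=\log\frac{p}{1-p}$, we call $\tau_t=\operatorname{logit}h_t$ the *taste* of type $t$. When there are finitely many types, we measure heterogeneity by

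$$R=\max_t\tau_t-\min_t\tau_t .$$

### B. Solution Concept and Learning

We consider Perfect Bayesian Equilibrium. Expected payoffs are strictly concave and do not depend on later actions, so equilibrium play is unique. Define

$$y_n=\log\frac{d\mathbb F_1}{d\mathbb F_0}(s_n),\qquad Y_n=\sum_{i\le n}y_i,\qquad L_n=\operatorname{logit}\mathbb P(\theta=1\mid x^{n-1}).$$

Thus $L_{n+1}$ is the log-odds after observing $n$ actions, and $Y_n$ is the log-odds after observing $n$ signals.

*Definition 1:* As in [6], *asymptotic learning* occurs on a sample path if $\mathbb P(\theta=1\mid t_n,s_n,x^{n-1})\to\theta$ on that path. It is *complete* if it occurs almost surely.

*Definition 2:* Learning is *first-best* if $(L_{n+1}-Y_n)/n\to0$ almost surely.

Let $K=\mathbb E_1y_1\in(0,\infty]$ be the Kullback–Leibler divergence of $\mathbb F_1$ from $\mathbb F_0$. Under first-best learning, $L_n/n\to K$ in state 1, and similarly in state 0.

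### C. Private Signals and Two Benchmarks

We assume that $y_n$ has an everywhere positive density $f_j$ in state $j$. By the definition of a likelihood ratio, $f_1(y)=e^yf_0(y)$. We also assume that there is $\Gamma<\infty$ with

$$\tfrac12\int|f_j(y+a)-f_j(y)|\,dy\le\Gamma|a|\qquad(a\in\mathbb R,\ j=0,1).\tag{1}$$

This holds for densities of bounded variation. If both densities are unimodal, one can take $\Gamma=\max_{j,y}f_j(y)$. Signals are *Gaussian* if $y_n\sim\mathcal N((\theta-\frac12)\sigma^2,\sigma^2)$, in which case $\Gamma=1/(\sigma\sqrt{2\pi})$.

*Lemma 1:* The following hold $\mathbb P_1$-almost surely.

(a) For any type space and prior, $L_{n+1}\le Y_n+2\log n$ for all large $n$.

(b) Suppose that there are finitely many types, that $\mu$ is known and contains two different tastes, and that $K<\infty$. Then $L_n/n$ converges to a constant strictly below $K$.

*Proof:* The density $d\mathbb P_0/d\mathbb P_1$ of the population together with the first $n$ types and signals is $e^{-Y_n}$. Hence $\mathbb E_1[e^{-Y_n}\mid x^n]=e^{-L_{n+1}}$, and so $\mathbb E_1e^{L_{n+1}-Y_n}=1$. Markov's inequality and the Borel–Cantelli lemma give (a).

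If $\mu$ is known, the first-order condition shows that action $n$ reveals exactly $w=y_n-\tau_{t_n}$. The increments of $L_n$ are then i.i.d. copies of $-\log\mathbb E_1[e^{-y}\mid w]$. Since $f_1>0$, the law of $y$ given $w$ is nondegenerate. By strict Jensen's inequality, the mean increment is below $\mathbb E_1y=K$. ∎

## III. Main Results: Type Uncertainty and the Rate of Learning

We derive the equilibrium actions, analyze beliefs for finitely many types, and then turn to Gaussian tastes.

### A. Equilibrium Strategies

An agent of type $t$ with posterior $p$ chooses $x$ with $\operatorname{logit}x=\operatorname{logit}p-\tau_t$. Let

$$\nu_n^j=\mathbb E_j[\mu\mid x^{n-1}]$$

be the distribution of $t_n$ given the history and $\theta=j$. Bayes' rule gives

$$\operatorname{logit}x_n=L_n+y_n+\log\frac{d\nu_n^1}{d\nu_n^0}(t_n)-\tau_{t_n}.\tag{2}$$

The third term is the agent's inference from her own type. It vanishes at the start, but the history makes $\theta$ and $\mu$ dependent. The decision rule displayed in [6] omits this term, although the type belongs to the information set there as well. The term drives all of our results.

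### B. Social Belief Process

In this subsection and the next, there are $T<\infty$ types and $\mathbb H$ has full support on the simplex. In particular, $\nu_n^j(t)>0$ for all $t$. Define

$$Z_n=\sum_t\nu_n^1(t)e^{-\tau_t},\qquad \pi_n(t)=\frac{\nu_n^1(t)e^{-\tau_t}}{Z_n},\qquad \phi_n(t)=\log\frac{\pi_n(t)}{\nu_n^0(t)}.$$

Then (2) reads $\operatorname{logit}x_n=L_n+\log Z_n+w_n$, where

$$w_n=y_n+\phi_n(t_n).$$

Given the history, observing $x_n$ is the same as observing $w_n$. Tastes cancel exactly when $\nu_n^0=\pi_n$.

In state $j$ and population $\mu$, the conditional density of $w_n$ is

$$p_n^j(w;\mu)=\sum_t\mu(t)f_j(w-\phi_n(t)).$$

Since $\nu_n^0=\pi_ne^{-\phi_n}$ and $f_0(y)=e^{-y}f_1(y)$, we have

$$p_n^0(w;\nu_n^0)=e^{-w}p_n^1(w;\pi_n).\tag{3}$$

The increment of $L_n$ is $\log[p_n^1(w_n;\nu_n^1)/p_n^0(w_n;\nu_n^0)]$. By (3),

$$L_{n+1}-L_n=y_n+\phi_n(t_n)+\log r_n(w_n),\qquad r_n(w)=\frac{p_n^1(w;\nu_n^1)}{p_n^1(w;\pi_n)}.\tag{4}$$

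### C. Asymptotic Beliefs

The argument rests on two lemmas. The first says that, under the hypothesis $\theta=0$, no convergent sequence of populations predicts better than the Bayesian forecast in the long run. This is so whether or not the hypothesis is true.

*Lemma 2:* Along any infinite history, and for any convergent sequence $(\rho_n)$ of type distributions,

$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}\log\frac{p_i^0(w_i;\rho_i)}{p_i^0(w_i;\nu_i^0)}\le0 .$$

*Proof:* Let $\rho=\lim\rho_n$ and $\delta\in(0,1)$. The set

$$U=\{\mu:\ \mu(t)>(1-\delta)\rho(t)+\delta/(2T)\ \text{ for all }t\}$$

is nonempty and relatively open, so $\mathbb H(U)>0$. There is $n_0$ such that every $\mu\in U$ satisfies $\mu\ge(1-\delta)\rho_i$ for $i>n_0$. Also $\mu\ge\frac{\delta}{2T}\rho_i$ for all $i$. The chain rule gives

$$\prod_{i\le n}p_i^0(w_i;\nu_i^0)=\int\prod_{i\le n}p_i^0(w_i;\mu)\,\mathbb H(d\mu)\ \ge\ \mathbb H(U)\Big(\frac{\delta}{2T}\Big)^{n_0}(1-\delta)^n\prod_{i\le n}p_i^0(w_i;\rho_i).$$

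Take logarithms, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. ∎

The second lemma is the main estimate. If the state is 1 and preferences are close, then $\pi_n$ predicts strictly better than $\nu_n^0$ under the false hypothesis, unless the two coincide. Put

$$\Delta_n=\sum_t\Big(\sqrt{\pi_n(t)}-\sqrt{\nu_n^0(t)}\Big)^2\in[0,2],\qquad g(z)=2(1-e^{-z/2})\le z .$$

Since $\sum_t\pi_n(t)e^{-\phi_n(t)}=1$, expanding the squares gives

$$\sum_t\pi_n(t)\,g(\phi_n(t))=\Delta_n,\qquad \sum_t\pi_n(t)\,g(\phi_n(t))^2=4\Delta_n .\tag{5}$$

*Lemma 3:* Suppose that $c_0=e^{-R}\big[1-(e^R-1)(4\Gamma+2)\big]>0$. There is a function $M_n$ of $x^n$ such that

$$M_n\le\log\frac{p_n^0(w_n;\pi_n)}{p_n^0(w_n;\nu_n^0)},\qquad \mathbb E_1[M_n\mid x^{n-1}]\ge c_0\Delta_n,\qquad \mathbb E_1M_n^2\le8e^R .$$

*Proof:* Fix the history and drop the index $n$. Let $\tilde{\mathbb E}$ denote expectation when $t\sim\pi$ and $y\sim f_1$ are independent and $w=y+\phi(t)$. Define

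$$M(w)=\tilde{\mathbb E}[g(\phi(t))\mid w].$$

By (3), the relation $f_0(y)=e^{-y}f_1(y)$, and Jensen's inequality,

$$\log\frac{p^0(w;\pi)}{p^0(w;\nu^0)}=\log\tilde{\mathbb E}[e^{\phi}\mid w]\ge\tilde{\mathbb E}[\phi\mid w]\ge M(w).$$

This is the first claim. By (5), $\tilde{\mathbb E}M=\Delta$ and $\tilde{\mathbb E}M^2\le4\Delta$.

We next show that the negative part $M^-$ has mean of order $\Delta$. Again by (5),

$$M(w)\,p^1(w;\pi)=\Delta f_1(w)+\sum_t\pi(t)g(\phi(t))\big[f_1(w-\phi(t))-f_1(w)\big].$$

The first term is nonnegative. Each bracket integrates to zero, so by (1) its positive and negative parts each have integral at most $\min\{1,\Gamma|\phi(t)|\}$. Therefore

$$\tilde{\mathbb E}M^-\le\tilde{\mathbb E}\big[|g(\phi)|\min\{1,\Gamma|\phi|\}\big].$$

For all real $z$ we have $|g(z)|\ge|z|/(1+|z|/2)$, and hence $\min\{1,\Gamma|z|\}\le(\Gamma+\frac12)|g(z)|$. With (5), this yields

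$$\tilde{\mathbb E}M^-\le(4\Gamma+2)\Delta .$$

Finally, the ratio $\nu^1(t)/\pi(t)=Ze^{\tau_t}$ lies in $[c,ce^R]$, where $c=Ze^{\min\tau}\in[e^{-R},1]$. The function $r$ in (4) lies in the same interval. It follows that

$$\mathbb E_1[M\mid x^{n-1}]=\tilde{\mathbb E}[rM]\ge c\big(\tilde{\mathbb E}M^+-e^R\,\tilde{\mathbb E}M^-\big)=c\big(\Delta-(e^R-1)\tilde{\mathbb E}M^-\big)\ge c_0\Delta .$$

Likewise, $\tilde{\mathbb E}[rM^2]\le4e^R\Delta\le8e^R$. ∎

*Proposition 1:* Suppose that there are finitely many types, that $\mathbb H$ has full support, and that

$$e^R-1<\frac1{4\Gamma+2}.\tag{6}$$

Then learning is complete and first-best. Moreover, almost surely there is a set of dates of density one along which $\phi_n(t)\to0$ for every type with $\mu(t)>0$.

*Proof:* Relabeling the states and actions preserves the hypotheses, so we work under $\mathbb P_1$. The sequence $\nu_n^1$ is a bounded martingale. Hence it converges almost surely, and so does $\pi_n$.

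Lemma 2 with $\rho_n=\pi_n$ and the first claim of Lemma 3 give $\limsup\frac1n\sum_{i\le n}M_i\le0$. The other two claims and Theorem 5(a) in the Appendix then give

$$\frac1n\sum_{i\le n}\Delta_i\to0\quad\text{almost surely.}\tag{7}$$

The limit $\nu_\infty^1(t)$ is the expectation of $\mu(t)$ given the entire history. It is therefore almost surely positive on the event $\{\mu(t)>0\}$, and on that event $\inf_n\pi_n(t)>0$. By (5), $|g(\phi_n(t))|\le2\sqrt{\Delta_n/\pi_n(t)}$. Together with (7) and the Cauchy–Schwarz inequality, this gives

$$\frac1n\sum_{i\le n}\ \max_{t:\,\mu(t)>0}|g(\phi_i(t))|\to0 .\tag{8}$$

Since $g$ is strictly increasing and $g(0)=0$, the last assertion follows.

Now sum (4) and use $z\ge g(z)$:

$$L_{n+1}-Y_n\ge\sum_{i\le n}g(\phi_i(t_i))+\sum_{i\le n}\log r_i(w_i).$$

The first sum is $o(n)$ by (8). The second is almost surely bounded below, because $\prod_{i\le n}1/r_i(w_i)$ is a nonnegative martingale under $\mathbb P_1$. Lemma 1(a) supplies the matching upper bound, so learning is first-best.

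The posterior log-odds of agent $n$ are at least $L_n+y_n+\log\nu_n^1(t_n)$. The last term is almost surely bounded below. Also $y_n\ge-2\log n$ eventually, since $\mathbb E_1e^{-y_n}=1$. As $L_n/n\to K>0$, learning is complete. ∎

By Lemma 1(a), the rate in Proposition 1 cannot be improved. By Lemma 1(b), announcing the population would strictly lower it whenever the population is heterogeneous and $K<\infty$. For example, take the two types of [6], with biases $1/2$ and $h$, and uniformly distributed private beliefs. Then $\Gamma=8/27$, and (6) holds for $h\in[0.44,0.56]$.

For Gaussian signals with small $\sigma$, condition (6) holds whenever $R\le\sigma/2$. The next result shows that this order of magnitude is optimal.

*Proposition 2:* Suppose that signals are Gaussian and that there are two types, with $240\sigma\le R\le1$. There is a full-support prior under which $\limsup L_n/n<K$ with positive $\mathbb P_1$-probability.

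*Proof:* Call the types $N$ and $B$, with $\tau_N-\tau_B=R$, and identify a population with its share $\lambda$ of type $N$. Put $\delta=R/60$ and $\omega=3/\delta^2$. Take the prior density proportional to $[\lambda(1-\lambda)]^\omega$. Condition on $\theta=1$ and on a true share $\lambda^*$ within $\delta$ of $1/2$. The set of such shares has positive prior probability.

Let $n^*$ be the first date at which $|\nu_n^j(N)-\frac12|>3\delta$ for some $j$. The logit function has slope below 5 on $[\frac12-3\delta,\frac12+3\delta]$. Hence, for $n<n^*$,

$$b_n:=\phi_n(B)-\phi_n(N)=R-\operatorname{logit}\nu_n^1(N)+\operatorname{logit}\nu_n^0(N)\in[R/2,\,3R/2].$$

We first show that $n^*=\infty$ with positive probability. Let $\lambda_+=\frac12+2\delta$, and let $\xi_n^j$ be the derivative of $\log p_n^j(w_n;\lambda)$ at $\lambda=\lambda_+$. It takes values in an interval of length below 5. If $w_n$ had density $p_n^j(\cdot\,;\lambda^*)$, then for $n<n^*$ the mean of $\xi_n^j$ would be

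$$(\lambda^*-\lambda_+)\int\frac{(\partial_\lambda p_n^j)^2}{p_n^j(w;\lambda_+)}\,dw\le-\delta\Big(\int|\partial_\lambda p_n^j|\,dw\Big)^2\le-\delta .$$

The last step holds because $\partial_\lambda p_n^j$ is the difference of two normal densities whose means are at least 120 standard deviations apart.

The actual density is $p_n^1(\cdot\,;\lambda^*)$. Its total variation distance from $p_n^0(\cdot\,;\lambda^*)$ is at most that between $f_1$ and $f_0$, which is below $0.4\sigma$. So for both values of $j$, the actual conditional mean of $\xi_n^j$ is at most $-\delta+2\sigma\le-\delta/2$.

Redefine $\xi_n^j=-\delta/2$ for $n\ge n^*$. By Theorem 5(b), all partial sums of $\xi_n^j$ stay below $8\omega\delta$, except on an event of probability at most $e^{-3}$.

The log prior density has derivative at most $-16\omega\delta$ at $\lambda_+$, and the log posterior density given $\theta=j$ is concave. Outside the exceptional event, the latter therefore has derivative at most $-8\omega\delta$ on $[\lambda_+,1)$ at every date $n\le n^*$. Comparison with an exponential density gives

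$$\nu_n^j(N)\le\lambda_++\frac1{8\omega\delta}<\frac12+3\delta .$$

The same argument at $\frac12-2\delta$ gives the corresponding lower bound. Hence $n^*=\infty$ with probability at least $1-4e^{-3}>0$.

It remains to bound the rate on this event. Write

$$L_{n+1}=\sum_{i\le n}\log\frac{p_i^1(w_i;\nu_i^1)}{p_i^1(w_i;\lambda^*)}+\sum_{i\le n}\log\frac{p_i^1(w_i;\lambda^*)}{p_i^0(w_i;\lambda^*)}+\sum_{i\le n}\log\frac{p_i^0(w_i;\lambda^*)}{p_i^0(w_i;\nu_i^0)} .$$

The first sum is the logarithm of a nonnegative martingale, so it is bounded above. The third is at most $o(n)$ by Lemma 2.

For $i<n^*$, the $i$th term of the middle sum is within $b_i\le3R/2$ of $y_i$. Its conditional mean is a continuous function of $b_i$, and is strictly below $K$ by the proof of Lemma 1(b). Let $K'<K$ be the maximum of this function on $[R/2,3R/2]$. Theorem 5(a), applied to these terms multiplied by $\mathbb I\{i<n^*\}$, gives $\limsup L_n/n\le K'$ almost surely on $\{n^*=\infty\}$. ∎

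### D. Gaussian Tastes

We now give an example in which the limits can be located exactly. In the *Gaussian world*, signals are Gaussian, types are identified with tastes, and

$$\tau_n\mid m\sim\mathcal N(m,v),\qquad m\sim\mathcal N(m_0,V),\qquad v,V>0 .$$

Put $\beta=\sigma^2/v$.

The identification problem of [6] takes a simple form here. Suppose agents are sure that $(\theta,m)$ is either $(0,m')$ or $(1,m'+kv)$. By (2), an action then reveals $y-(1-k)\tau$. This has the same law under both hypotheses if and only if

$$k(1-k)=\beta .\tag{9}$$

A *confounded pair* of hypotheses therefore exists if and only if $v\ge4\sigma^2$.

*Lemma 4:* Define $k_1=0$, $u_1=V/v$, $a_n=1-k_n$, and

$$k_{n+1}=k_n+\gamma_n\big[\beta-k_n(1-k_n)\big],\qquad \frac1{u_{n+1}}=\frac1{u_n}+\frac{a_n^2}{\beta+a_n^2},\tag{10}$$

where

$$\gamma_n=\frac{a_nu_n}{\beta(1+u_n)+a_n^2(1+2u_n)} .$$

In the Gaussian world, action $n$ reveals exactly $y_n-a_n\tau_n$. Given $\theta$, the increments $L_{n+1}-L_n$ are independent with laws $\mathcal N((\theta-\frac12)\iota_n,\iota_n)$, where

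$$\iota_n=\frac{vD_n^2}{S_n},\qquad D_n=\beta-a_nk_n(1+u_n),\qquad S_n=\beta+a_n^2(1+u_n).\tag{11}$$

*Proof:* We show by induction that, given $x^{n-1}$ and $\theta=j$, the mean taste has law $\mathcal N(m_n^j,vu_n)$, with

$$m_n^1-m_n^0=vk_n(1+u_n).$$

This is true for $n=1$. Assume it at date $n$ and drop the index. Then $\nu^j=\mathcal N(m^j,v(1+u))$. The own-type term in (2) is thus $k(\tau-\bar m)$, where $\bar m=(m^0+m^1)/2$, and the action reveals $w=y-a\tau$.

Given the history and $\theta=j$, the pair $(m,w)$ is Gaussian, with

$$\mathbb E\,w=(j-\tfrac12)\sigma^2-am^j,\qquad \operatorname{Var}w=vS,\qquad \operatorname{Cov}(m,w)=-avu .$$

The two means of $w$ differ by $vD$. The log-likelihood ratio of $w$ therefore has the stated law. That law does not depend on the history, which gives independence.

By Gaussian conditioning, the next posterior variance is $vu'$ with $u'=u-a^2u^2/S$. This is the second equation in (10). The next gap between the posterior means is $v[k(1+u)+auD/S]$. Writing this gap as $vk'(1+u')$, we obtain

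$$(1+u')(k'-k)=\frac{auD+ka^2u^2}{S}=\frac{au(\beta-ak)}{S}.$$

Since $(1+u')S=\beta(1+u)+a^2(1+2u)$, this is the first equation in (10). ∎

Let $J_n=\sum_{i\le n}\iota_i$. After $n$ actions, the social belief favors the wrong state with probability $\Phi(-\sqrt{J_n}/2)$, where $\Phi$ is the standard normal distribution function. Public signals would give $J_n=\sigma^2n$. A known mean taste would give $J_n=\sigma^4n/(\sigma^2+v)$.

*Proposition 3:* In the Gaussian world, for every $V>0$, the sequence $J_n$ behaves as follows. Here $s=\sqrt{1-4\sigma^2/v}$, and $C>0$ depends on $\sigma$, $v$, and $V$.

| Taste variance | Information in $n$ actions |
|---|---|
| $v<4\sigma^2$ | $J_n=\sigma^2n+O(1)$ |
| $v=4\sigma^2$ | $J_n\sim\sigma^2n/(2\log^4n)$ |
| $4\sigma^2<v<9\sigma^2/2$ | $J_n\sim Cn^{(1-3s)/(1+s)}$ |
| $v=9\sigma^2/2$ | $J_n\sim C\log n$ |
| $v>9\sigma^2/2$ | $J_n\to J_\infty<\infty$ |

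If $v<4\sigma^2$, the weight $a_n$ on tastes tends to zero geometrically. Otherwise, $k_n$ increases to the smaller root of (9), and $u_n\to0$.

*Proof:* *Case $\beta>1/4$.* Equation (10) can be written as

$$a_{n+1}=a_n\left[1-\frac{u_n\big(\beta-a_n(1-a_n)\big)}{\beta(1+u_n)+a_n^2(1+2u_n)}\right].$$

For $a_n\in(0,1]$ we have $\beta-\frac14\le\beta-a_n(1-a_n)\le\beta$. Also $u_n\le u_1$. By induction,

$$0<a_{n+1}\le a_n(1-cu_n),\qquad c=\frac{\beta-1/4}{\beta(1+u_1)+1+2u_1}.$$

Summing $ca_nu_n\le a_n-a_{n+1}$ gives $\sum_na_nu_n\le1/c$. By (10), $u_n/u_{n+1}\le1+a_nu_n/\beta$, and so $u_n\ge u_1e^{-1/(c\beta)}$ for all $n$. Hence $a_n$ decays geometrically. By (11), $\iota_n=\sigma^2+O(a_n)$, which proves the first row.

*Case $\beta\le1/4$.* The roots of (9) are $1-A$ and $A$, where $A=(1+s)/2$. Note that $\beta+A^2=A$. Put $e_n=a_n-A$. Then $\beta-k_n(1-k_n)=e_n(s+e_n)$, so

$$e_{n+1}=e_n\big[1-\gamma_n(s+e_n)\big],\qquad D_n=e_n(s+e_n)-a_nk_nu_n .\tag{12}$$

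We have $e_1>0$. Whenever $e_n>0$, we have $0<s+e_n<a_n$ and $0<\gamma_na_n<1/2$. Hence $e_n$ is positive and decreasing, and $a_n\in(A,1]$. The increments of $1/u_n$ then lie in $[A,1]$. Consequently, $u_n$ and $\gamma_n$ lie between positive multiples of $1/n$.

Suppose first that $s=0$. Then

$$\frac1{e_{n+1}}-\frac1{e_n}=\frac{\gamma_n}{1-\gamma_ne_n},$$

so $e_n\to0$. It follows from (10) that $\gamma_n\sim u_n\sim2/n$, and hence $e_n\sim1/(2\log n)$. Thus $D_n\sim1/(4\log^2n)$ and $S_n\to1/2$. With $v=4\sigma^2$, this gives $\iota_n\sim\sigma^2/(2\log^4n)$ and proves the second row.

Suppose now that $s>0$. By (12), $e_n=O(n^{-\eta})$ for some $\eta\in(0,1)$. Substituting in (10) gives

$$\frac1{u_n}=An+O(n^{1-\eta}),\qquad \gamma_n=\frac1{An}+O(n^{-1-\eta}).$$

Hence $\log(e_{n+1}/e_n)=-s/(An)+O(n^{-1-\eta})$. The errors are summable and every $e_n$ is positive, so $e_n\sim c'n^{-s/A}$ for some $c'>0$.

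Because $s/A<1$, the first term of $D_n$ in (12) dominates the second. Since $S_n\to A$, we conclude that

$$\iota_n\sim c''n^{-4s/(1+s)},\qquad c''>0 .$$

The exponent $4s/(1+s)$ increases with $s$ and equals 1 at $s=1/3$, that is, at $v=9\sigma^2/2$. Summation gives the last three rows. ∎

Neither threshold depends on the amount of uncertainty $V$. The range $4\sigma^2\le v\le9\sigma^2/2$ also shows a limit of the identification argument in [6]. In this range a confounded pair exists, and the state-contingent beliefs about tastes converge to one. They do so slowly enough that the actions taken along the way reveal the state.

## IV. Ex Post Learning

In [6], incomplete learning coexists with a positive probability of becoming certain of the true state. In the Gaussian world this does not happen.

*Corollary 4:* In the Gaussian world, for every $V>0$, asymptotic learning has probability one if $v\le9\sigma^2/2$ and probability zero if $v>9\sigma^2/2$. Learning is first-best if and only if $v<4\sigma^2$.

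*Proof:* Condition on $\theta=j$. By the proof of Lemma 4, the posterior log-odds of agent $n$ are

$$L_n+y_n+k_n(\tau_n-\bar m_n),\tag{13}$$

where $k_n\in[0,1)$. The martingale $m_n^j$ converges and $m_n^1-m_n^0$ is bounded, so $\bar m_n$ is almost surely bounded. Given $m$, the pairs $(y_n,\tau_n)$ are i.i.d. Gaussian. The last two terms of (13) are therefore $O(\sqrt{\log n})$ almost surely.

Suppose that $v\le9\sigma^2/2$. Then $J_n$ is eventually at least a positive multiple of $\log n$. Since $\sum_n\iota_n/J_n^2<\infty$, Kolmogorov's convergence criterion and Kronecker's lemma give $L_{n+1}/J_n\to j-\frac12$. Hence (13) diverges in the correct direction.

Suppose that $v>9\sigma^2/2$. The increments of $L_n$ have summable means and variances, so $L_n$ converges to a finite limit. Almost surely, infinitely many agents have $|y_n|+|\tau_n|\le1$. Along these agents (13) is bounded, so asymptotic learning fails.

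Finally, $Y_n/n\to(j-\frac12)\sigma^2$. Learning is thus first-best exactly when $J_n/n\to\sigma^2$, which by Proposition 3 means $v<4\sigma^2$. ∎

Corollary 4 does not contradict Corollary 3 of [6], which concerns two actions, two types, and a two-point prior. It shows that the guarantee cannot be extended to general action spaces, types, and priors, even with unbounded signals and arbitrarily small uncertainty.

## V. Conclusions

With continuous actions, uncertainty about preferences can produce either extreme of social learning. For finitely many close types, regular signals, and a full-support prior, each agent's inference from her own type offsets her bias, and society attains the best possible rate. In the Gaussian world, this mechanism works exactly when the standard deviation of tastes is less than twice that of the private log-likelihood ratio. Learning survives at a subexponential pace until the ratio reaches $3/\sqrt2$, and beyond that it almost surely fails.

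The proofs use continuous actions, and the two sharp thresholds use the Gaussian prior. Whether the threshold $9\sigma^2/2$ also governs binary actions remains open.

## Appendix: Two Martingale Facts

*Theorem 5:* Let $(\xi_n)$ be integrable and adapted to $(\mathcal F_n)$, and let $\bar\xi_n=\mathbb E[\xi_n\mid\mathcal F_{n-1}]$.

(a) If $\sup_n\mathbb E\xi_n^2<\infty$, then $\frac1n\sum_{i\le n}(\xi_i-\bar\xi_i)\to0$ almost surely.

(b) If each $\xi_n$ takes values in a fixed interval of length $\ell$ and $\bar\xi_n\le-\eta<0$, then for $z>0$,

$$\mathbb P\Big(\sup_n\sum_{i\le n}\xi_i\ge z\Big)\le e^{-8\eta z/\ell^2}.$$

Part (a) is the strong law for martingale differences [20]. For part (b), Hoeffding's lemma [21] shows that $\exp(8\eta\ell^{-2}\sum_{i\le n}\xi_i)$ is a supermartingale, and the maximal inequality for nonnegative supermartingales gives the bound.
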